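# Two-Commodity Network Pricing with Connected Toll Arcs: A Complete Polyhedral Description for Unrestricted Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A highway operator sets an independent toll on each of $n$ entry-exit pairs, and users respond by taking shortest paths. Heilporn, Labbé, Marcotte and Savard described the convex hull of the solutions for one commodity. We describe the closed convex hull for two commodities, in the original variables, when the lower and upper bounds on the tolls are removed. Besides the flow constraints, a single family of inequalities suffices. Its toll and payment coefficients belong to $\{0,\pm1\}$, and it can be separated in $O(n^3)$ time. After a standard preprocessing of the costs, every vertex is feasible for the usual model with nonnegative bounded tolls. The single commodity polyhedron occurs as a face. No fixed finite set of toll and payment coefficients suffices if the bounds are restored or a third commodity is added. Under a strict Monge condition, we also describe the hull for any number of commodities, with nonnegative tolls and payments aggregated by commodity.

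**Keywords:** network pricing; bilevel programming; convex hull; separation

## 1. INTRODUCTION

In the network pricing problem of Labbé et al. [8], a leader chooses tolls to maximize revenue, knowing that each commodity will travel on a cheapest path. We study the variant that Heilporn et al. [6] call the General Complete Toll NPP. Each toll arc $a\in\mathcal A=\{1,\dots,n\}$ represents an entry-exit pair of a highway, a path contains at most one toll arc, and no triangle or monotonicity constraints link the tolls.

Commodity $k$ has demand $\eta^k$. Its toll free path costs $c^k_{od}$, and its path through $a$ costs $c_a^k+t_a$, where $t_a$ is the toll. Put $M_a^k=c^k_{od}-c^k_a$. With flow variables $x_a^k$, payment variables $p_a^k$ and a constant $N\ge\max_{k,a}M_a^k$, model (HP3\*) of [6] reads

$$\text{(HP)}\qquad \max\ \sum_k\sum_{a\in\mathcal A}\eta^kp_a^k$$

subject to, for all $k$ and all $a\in\mathcal A$:

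$$\sum_{b\in\mathcal A}x_b^k\le1,\qquad x_a^k\in\{0,1\},\tag{1}$$

$$\sum_{b\in\mathcal A}(M_b^kx_b^k-p_b^k)\ge M_a^k-t_a,\tag{2}$$

$$0\le p_a^k\le M_a^kx_a^k,\qquad p_a^k\le t_a,\tag{3}$$

$$t_a-p_a^k\le N(1-x_a^k).\tag{4}$$

We assume throughout that $M_a^k\ge0$. A path with $M_a^k<0$ is never used under nonnegative tolls, so one may reset $M_a^k$ to zero and pass to the face $x_a^k=p_a^k=0$.

For one commodity, Heilporn et al. [6, Proposition 12] delete (4) and completely describe the resulting convex hull $\mathcal P$. In a sequel [7], they give valid inequalities for several commodities, some of which define facets in the two-commodity case. Formulations and cuts for the closely related unit-demand pricing problem appear in Shioda et al. [11] and Fernandes et al. [3]. For a fixed number of commodities, the disjunctive construction of Balas [1] yields an extended formulation of polynomial size, but does not identify the inequalities needed in the original variables. To our knowledge, no explicit complete description was available beyond one commodity.

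Our main result (Proposition 5) is such a description for two commodities. It concerns the closed convex hull $\mathcal Q$ of the solutions in which both commodities take shortest paths and pay the posted tolls, the bounds $0\le t_a\le N$ being removed. Like the deletion of (4) in [6], this only adds a cone to the convex hull of (HP). Hence all vertices of $\mathcal Q$ are feasible for (HP), and linear programming over $\mathcal Q$ solves (HP). The description of $\mathcal P$, nonnegativity of tolls included, follows by restriction to a face. We do not describe the bounded two-commodity polytope itself, and inequalities that depend on the toll bounds need not hold on $\mathcal Q$. We do prove that this polytope has no description of the same kind.

Section 2 parametrizes the two-commodity solutions. Section 3 introduces the inequalities and their separation. Section 4 contains a facet result and the complete description. Section 5 treats the limits of that description and a Monge case with arbitrarily many commodities.

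## 2. NETWORK PRICING WITH TWO COMMODITIES

Give the toll free path the index $0$, and set $\mathcal A_0=\mathcal A\cup\{0\}$, $M_0^k=t_0=0$ and $x_0^k=1-\sum_{a\in\mathcal A}x_a^k$. An *outcome* is a vector $(t,p,x)$, with $t\in\mathbb R^n$, in which each $x^k$ selects an index $a\in\mathcal A_0$ maximizing $M_a^k-t_a$, and $p_a^k=t_ax_a^k$ for all $a$. The maximum is the *surplus* of commodity $k$. The feasible solutions of (HP) are exactly the outcomes with $0\le t_a\le N$ for all $a$.

Until the end of Section 4 there are two commodities. We define

$$\mathcal Q=\operatorname{cl\,conv}\{\text{outcomes}\},\qquad \mathcal Q^N=\operatorname{conv}\{\text{feasible solutions of (HP)}\}.$$

Write $x=x^1$ and $y=x^2$, and replace the payments by the equivalent coordinates

$$q_a=M_a^1x_a-p_a^1,\qquad r_a=M_a^2y_a-p_a^2,$$

with $q_0=r_0=0$. We use the notation $q(S)=\sum_{a\in S}q_a$, $\xi^+=\max\{\xi,0\}$ and $\xi^-=\max\{-\xi,0\}$. Let

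$$d_a=M_a^1-M_a^2,\qquad \bar M_a=\max\{M_a^1,M_a^2\},\qquad D=\{d_a:a\in\mathcal A_0\}.$$

Note that $0\in D$. A pair $(a,b)\in\mathcal A_0^2$ is *compatible* if $d_b\le d_a$.

**Proposition 1.** *Let $a,b\in\mathcal A_0$ and $u,w\ge0$, with $u=0$ if $a=0$ and $w=0$ if $b=0$. An outcome with choices $(a,b)$ and surpluses $(u,w)$ exists if and only if*

$$d_b\le u-w\le d_a.\tag{5}$$

*The toll vectors of these outcomes are then the solutions of*

$$t_j\ge\max\{M_j^1-u,\ M_j^2-w\}\qquad\forall j\in\mathcal A,\tag{6}$$

*with equality for $j\in\{a,b\}$.*

**Proof.** The definition requires (6) for all $j\in\mathcal A_0$, together with $t_a=M_a^1-u$ and $t_b=M_b^2-w$. At index $0$ these are the assumed conditions on $u$ and $w$. The two equations are consistent with (6) exactly when $M_a^1-u\ge M_a^2-w$ and $M_b^2-w\ge M_b^1-u$, which is (5). ∎

For $\delta\in D$ with $d_b\le\delta\le d_a$, let $z(a,b,\delta)$ be the outcome with choices $(a,b)$, surpluses $u=\delta^+$ and $w=\delta^-$, and equality throughout (6). We call it a *basic outcome*. One of its surpluses is zero, so $0\le t_j\le\bar M_j$ for all $j$. Thus basic outcomes are feasible for (HP).

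Let $\mathcal C$ be the cone generated by the following directions:

- for $j\in\mathcal A$, raise $t_j$ by one;
- for a compatible pair $(a,b)\in\mathcal A^2$, lower all tolls by one and raise $q_a$ and $r_b$ by one.

By Proposition 1, each generator is the direction of a half-line of outcomes, with choices $(0,0)$ and $(a,b)$ respectively. As $\mathcal Q$ is closed and convex, $\mathcal Q+\mathcal C=\mathcal Q$.

## 3. VALID INEQUALITIES

Two fictitious arcs $\oplus$ and $\ominus$ allow us to write all inequalities in one form. Fix $\Omega>\max_a|d_a|$ and set

$$(M^1_\oplus,M^2_\oplus)=(0,-\Omega),\quad t_\oplus=-q(\mathcal A),\qquad (M^1_\ominus,M^2_\ominus)=(-\Omega,0),\quad t_\ominus=-r(\mathcal A).$$

Here $t_\oplus$ and $t_\ominus$ are abbreviations, not new variables. We have $d_\oplus=\Omega$, $d_\ominus=-\Omega$ and $\bar M_\oplus=\bar M_\ominus=0$. By (5), every outcome satisfies (6) with equality for both fictitious arcs. Let $\mathcal J=\mathcal A\cup\{\oplus,\ominus\}$.

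A *cover* is a pair $(S,T)$ of subsets of $\mathcal A_0$, both containing $0$, such that $a\in S$ or $b\in T$ for every compatible pair $(a,b)$.

A *grid* for $j\in\mathcal J$ is a set $Z$ with $D\cap[-d_j^-,d_j^+]\subseteq Z\subseteq D$. Given a grid, let $g_a$ be $d_a$ rounded toward zero in $Z$. That is, $g_a=\max(Z\cap[0,d_a])$ if $d_a\ge0$, and $g_a=\min(Z\cap[d_a,0])$ otherwise. Then $g_b\le g_a$ for every compatible pair $(a,b)$, and

$$\min\{g_a^+,d_j^+\}=\min\{d_a^+,d_j^+\},\qquad\min\{g_a^-,d_j^-\}=\min\{d_a^-,d_j^-\}.\tag{7}$$

Indeed, $g_a=d_a$ if $0\le d_a\le d_j^+$. If $d_a>d_j^+$, then $j\ne\oplus$, so $d_j^+\in Z$ and $g_a\ge d_j^+$. The negative side is symmetric.

**Proposition 2 (Rounded cover inequalities).** *For every $j\in\mathcal J$, every cover $(S,T)$ and every grid $Z$ for $j$, the inequality*

$$\begin{aligned}t_j+q(S)+r(T)&+\sum_{a\notin S}g_a^+x_a+\sum_{b\notin T}g_b^-y_b\\ &\ge\ \bar M_j+\sum_{b\in\mathcal A}(g_b^+-d_j^+)^+y_b+\sum_{a\in\mathcal A}(g_a^--d_j^-)^+x_a\end{aligned}\tag{8}$$

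*is valid for $\mathcal Q$.*

**Proof.** Take an outcome with choices $(a,b)$ and surpluses $(u,w)$. Put $\gamma=d_j$, $\delta=u-w$ and $s=\min\{u,w\}$, so that $u=s+\delta^+$ and $w=s+\delta^-$. Checking the signs of $\gamma$ and $\delta$ gives

$$\max\{M_j^1-u,M_j^2-w\}=\bar M_j-s-\min\{\gamma^+,\delta^+\}-\min\{\gamma^-,\delta^-\}.$$

By (7), we also have $g_a^+=\min\{\gamma^+,d_a^+\}+(g_a^+-\gamma^+)^+$, and similarly for $g_b^-$. The slack of (8) therefore equals

$$\big(t_j-\max\{M_j^1-u,M_j^2-w\}\big)+s\big(\mathbf 1_{a\in S}+\mathbf 1_{b\in T}-1\big)+E^++E^-,\tag{9}$$

where

$$E^+=\begin{cases}(\delta^+-\gamma^+)^+-(g_b^+-\gamma^+)^+&\text{if }a\in S,\\[3pt] \big[\min\{\gamma^+,d_a^+\}-\min\{\gamma^+,\delta^+\}\big]+\big[(g_a^+-\gamma^+)^+-(g_b^+-\gamma^+)^+\big]&\text{if }a\notin S.\end{cases}\tag{10}$$

The term $E^-$ is obtained from (10) by exchanging $a$ with $b$, replacing $S$ by $T$, and changing the signs of $\gamma,\delta,d,g$.

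The first term of (9) is nonnegative by (6), and the second because $(a,b)$ is compatible. Finally, $g_b^+\le d_b^+\le\delta^+\le d_a^+$ and $g_b^+\le g_a^+$ give $E^+\ge0$. Symmetrically, $E^-\ge0$. ∎

In an instance with more commodities, (8) is valid for each pair of them.

We record one special case. For a positive $\theta\in D$, take $j=\ominus$, $S=\{0\}$, $T=\mathcal A_0$, and the grid whose only positive element is $\theta$. Then (8) becomes

$$\sum_{a\in\mathcal A_0:\,d_a\ge\theta}x_a\ \ge\sum_{b\in\mathcal A_0:\,d_b\ge\theta}y_b.\tag{11}$$

For a negative $\theta\in D$, the symmetric choice gives $\sum_{d_b\le\theta}y_b\ge\sum_{d_a\le\theta}x_a$. Since $x$ and $y$ both have total mass one on $\mathcal A_0$, the family (8) implies (11) for every real $\theta$.

**Proposition 3.** *At any given point, an inequality (8) of minimum slack can be found in $O(n^3)$ arithmetic operations.*

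**Proof.** Two sets $S,T$ containing $0$ form a cover if and only if, for some $\kappa\in D\cup\{\infty\}$,

$$S\supseteq\{a:d_a\ge\kappa\},\qquad T\supseteq\{b:d_b<\kappa\}.$$

Sufficiency is clear. For necessity, take $\kappa=\min\{d_b:b\notin T\}$.

Fix $\kappa$. For given $j$ and $Z$, the remaining memberships in $S$ and $T$ can be decided independently. By (7), the least slack is

$$t_j-\bar M_j+\sum_{a\in\mathcal A}\Big(f_a(g_a)+\min\{d_a^+,d_j^+\}y_a+\min\{d_a^-,d_j^-\}x_a\Big),$$

where

$$f_a(g)=-g^+y_a-g^-x_a+\begin{cases}q_a+\min\{r_a,g^-y_a\}&\text{if }d_a\ge\kappa,\\ \min\{q_a,g^+x_a\}+r_a&\text{if }d_a<\kappa.\end{cases}$$

The functions $f_a$ do not depend on $j$. For a nonnegative $\theta\in D$, let $\Phi(\theta)$ be the minimum of $\sum_{d_a>\theta}f_a(g_a)$ over the choices of grid points above $\theta$, given that $\theta\in Z$. With $\Phi(\infty)=0$, conditioning on the next grid point gives

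$$\Phi(\theta)=\min_{\theta'\in D\cup\{\infty\},\ \theta'>\theta}\Big\{\sum_{\theta<d_a<\theta'}f_a(\theta)+\sum_{d_a=\theta'}f_a(\theta')+\Phi(\theta')\Big\}.$$

With running sums, all these values take $O(n^2)$ operations, as do their analogues on the negative side.

For a given $j$, the arcs with $d_a>d_j^+$, if any, contribute $\Phi(d_j^+)$ to the minimum of $\sum_af_a(g_a)$. Those with $d_a<-d_j^-$ are handled symmetrically, and the others have $g_a=d_a$. Each $j$ thus takes $O(n)$ further operations. There are $O(n)$ values of $\kappa$. ∎

## 4. THE TWO-COMMODITY POLYHEDRON

### 4.1. Facets

We first show that varying the grid alone produces exponentially many facets, even for the bounded polytope.

**Proposition 4.** *Let $n\ge2$, $0<d_1<\dots<d_n$, and $0<M_a^k<N$ for all $k$ and $a\in\mathcal A$. Partition $\{0,\dots,n-1\}$ into blocks of at least two consecutive indices. For $a<n$, let $g_a=d_b$, where $b$ is the first index of the block of $a$, and let $g_n=d_n$. Then*

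$$q_n-r_n+\sum_{a<n}g_ax_a-\sum_{b\le n}g_by_b\ge0\tag{12}$$

*defines a facet of both $\mathcal Q^N$ and $\mathcal Q$.*

**Proof.** This is (8) with $j=\ominus$, $S=\{0,n\}$ and $T=\mathcal A_0\setminus\{n\}$. Suppose that the affine function

$$\sum_{a\in\mathcal A}(\alpha_at_a+\sigma_aq_a+\tau_ar_a)+\sum_{a\in\mathcal A_0}(\varphi_ax_a+\psi_ay_a)$$

vanishes at every feasible solution of (HP) that is tight for (12). The solutions with choices $(0,0)$ are tight, and their tolls fill the box $\prod_j[\bar M_j,N]$. Hence $\alpha=0$. Below we use outcomes with equality in (6) and $w\le\min_{j\in\mathcal A}M_j^2$, all of which are feasible for (HP).

Outcomes with choices $(a,a)$, $a\in\mathcal A$, are tight, and $(u,w)$ can move in the direction $(1,1)$. Hence $\tau_a=-\sigma_a$ for $a\in\mathcal A$.

Outcomes with choices $(a,b)$, where $b<a$ lie in one block, are also tight. Varying $u$ gives $\sigma_a=0$, and if $b\ne0$, varying $w$ gives $\tau_b=0$. As no block is a singleton, $\sigma_a=\tau_a=0$ for $0<a<n$. It follows that $\varphi_a+\psi_b=0$ whenever $b\le a$ lie in one block. Thus $\varphi$ and $-\psi$ take one common value on each block.

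If $b=n$, or if $b$ is the first index of a block, then $z(n,b,d_b)$ is tight, so $\psi_b=-\varphi_n-\sigma_ng_b$. The function is therefore $\sigma_n$ times the left-hand side of (12), plus $\varphi_n(x(\mathcal A_0)-y(\mathcal A_0))$, which is identically zero. The tight solutions thus span a hyperplane. The solution $z(n,0,d_n)$ lies outside it, and $\mathcal Q^N\subseteq\mathcal Q$. ∎

Distinct partitions give distinct facets. Their number is the Fibonacci number $F_{n-1}$.

### 4.2. Complete Description

**Proposition 5 (Main result).** *Consider two commodities with $M_a^k\ge0$. Let $\tilde{\mathcal Q}$ be the polyhedron defined by the rounded cover inequalities (8) and the flow constraints*

$$x_a,y_a\ge0\quad\forall a\in\mathcal A,\qquad x(\mathcal A)\le1,\qquad y(\mathcal A)\le1.$$

*Then the closed convex hull $\mathcal Q$ of the outcomes with unrestricted tolls satisfies*

$$\mathcal Q=\tilde{\mathcal Q}=\mathcal Q^N+\mathcal C.$$

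*This polyhedron is pointed, and each of its vertices is a basic outcome, hence a feasible solution of (HP).*

The proof uses two known techniques. A linear function is decomposed into level sets, as in the theory of submodular polyhedra (Edmonds [2], Lovász [9]). The choices of the two commodities are then matched by a priority principle like the one behind Goemans' supermodular scheduling relaxation [4]. The work lies in showing that one convex combination of basic outcomes is optimal for all levels at once.

**Proof.** Let $\mathcal Q'=\operatorname{conv}\{\text{basic outcomes}\}+\mathcal C$. By Section 2 and Proposition 2,

$$\mathcal Q'\subseteq\mathcal Q^N+\mathcal C\subseteq\mathcal Q\subseteq\tilde{\mathcal Q}.$$

The cone $\mathcal C$ is pointed, because $t(\mathcal A)+(n+1)q(\mathcal A)$ equals one on each generator. It therefore suffices to prove that $\tilde{\mathcal Q}\subseteq\mathcal Q'$.

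Let $\bar z\in\tilde{\mathcal Q}$ have flows $(\bar x,\bar y)$. A *coupling* is a probability distribution $\pi$ on the compatible pairs with marginals $\bar x$ and $\bar y$. One exists by (11): order $\mathcal A_0$ by $d$ and match equal quantiles of $\bar x$ and $\bar y$. Hence

$$\mathcal F=\{z\in\mathcal Q':(x,y)=(\bar x,\bar y)\}$$

is a nonempty polyhedron, and $\mathcal F+\mathcal C=\mathcal F$.

Suppose that $\bar z\notin\mathcal F$. Then some linear function

$$L=\sum_{a\in\mathcal A}(\alpha_at_a+\sigma_aq_a+\tau_ar_a)$$

satisfies $L(\bar z)<L(z)$ for all $z\in\mathcal F$. We obtain a contradiction by constructing $z^*\in\mathcal F$ with $L(z^*)\le L(\bar z)$.

*Step 1: Decomposition of $L$.* Being bounded below on $\mathcal F$, the function $L$ is nonnegative on $\mathcal C$. With $W=\sum_j\alpha_j$, this means that $\alpha\ge0$ and

$$\sigma_a+\tau_b\ge W\tag{13}$$

for all compatible pairs $(a,b)\in\mathcal A^2$.

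Add to $L$ the identically zero expression $B\,(t_\oplus+q(\mathcal A)+t_\ominus+r(\mathcal A))$. This extends $\alpha$ to $\mathcal J$, raises every $\sigma_a$ and $\tau_b$ by $B$, and raises $W$ by $2B$, so (13) is preserved. For large $B$ we obtain $W>0$ and $0\le\sigma_a,\tau_b\le W$. Since $q_0=r_0=0$, we may set $\sigma_0=\tau_0=W$. Now (13) holds for all compatible pairs.

Divide $[0,W]$ into consecutive segments of lengths $\alpha_j$, $j\in\mathcal J$, in order of nonincreasing $d_j$. Subdivide further at all points $\sigma_a$ and $W-\tau_b$. Let $I_1,\dots,I_h$ be the resulting nonempty open intervals from left to right, with lengths $\omega_1,\dots,\omega_h$. Let $j_i$ be the arc whose segment contains $I_i$, and let $\gamma_i=d_{j_i}$. For any $\lambda\in I_i$, put

$$S_i=\{a\in\mathcal A_0:\sigma_a>\lambda\},\qquad T_i=\{b\in\mathcal A_0:\tau_b>W-\lambda\}.$$

If $a\notin S_i$ and $b\notin T_i$, then $\sigma_a+\tau_b<W$, since $\lambda$ is not a subdivision point. Hence $(S_i,T_i)$ is a cover by (13). Moreover,

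$$L=\sum_{i=1}^h\omega_i\big(t_{j_i}+q(S_i)+r(T_i)\big),\tag{14}$$

$$S_1\supseteq\dots\supseteq S_h,\qquad T_1\subseteq\dots\subseteq T_h,\qquad\gamma_1\ge\dots\ge\gamma_h.\tag{15}$$

*Step 2: One basic outcome for each pair.* For a compatible pair $(a,b)$, define

$$u=\max\Big(\{d_b^+\}\cup\big\{\min\{\gamma_i^+,d_a^+\}:a\notin S_i\big\}\Big),$$

$$w=\max\Big(\{d_a^-\}\cup\big\{\min\{\gamma_i^-,d_b^-\}:b\notin T_i\big\}\Big).$$

Then $d_b^+\le u\le d_a^+$ and $d_a^-\le w\le d_b^-$. Both $u$ and $-w$ belong to $D$, by the choice of $\Omega$.

We claim that $\min\{u,w\}=0$. Otherwise $d_b<0<d_a$, so $d_b^+=d_a^-=0$. There must then be an index $i$ with $a\notin S_i$ and $\gamma_i>0$, and an index $i'$ with $b\notin T_{i'}$ and $\gamma_{i'}<0$. By (15), $i<i'$ and $a\notin S_{i'}$. This contradicts the fact that $(S_{i'},T_{i'})$ is a cover.

Consequently $\delta=u-w$ belongs to $D\cap[d_b,d_a]$, with $\delta^+=u$ and $\delta^-=w$. Set $z_{ab}=z(a,b,\delta)$. For every $i$ we have

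$$\delta^+\le\max\{\gamma_i^+,d_b^+\}\ \text{ if }a\in S_i,\qquad \delta^+\ge\min\{\gamma_i^+,d_a^+\}\ \text{ if }a\notin S_i.\tag{16}$$

The second statement follows from the definition of $u$. For the first, (15) shows that $a\in S_i$ and $a\notin S_{i'}$ imply $\gamma_{i'}^+\le\gamma_i^+$. In the same way,

$$\delta^-\le\max\{\gamma_i^-,d_a^-\}\ \text{ if }b\in T_i,\qquad \delta^-\ge\min\{\gamma_i^-,d_b^-\}\ \text{ if }b\notin T_i.\tag{17}$$

*Step 3: Choice of the coupling.* Let $\pi$ be a coupling that minimizes

$$\sum_{a,b}\pi_{ab}\,(\sigma_ad_b^++\tau_bd_a^-).\tag{18}$$

Call $(a,b)$ *used* if $\pi_{ab}>0$. Any two used pairs $(a,b)$ and $(a',b')$ satisfy

$$\sigma_a<\sigma_{a'}\ \text{ and }\ 0<d_{b'}\le d_a\quad\Longrightarrow\quad d_b\ge d_{b'}.\tag{19}$$

Indeed, if $d_b<d_{b'}$, then $(a,b')$ and $(a',b)$ are both compatible. Move a small mass $\varepsilon>0$ from each of the two used pairs to these two pairs. The marginals do not change. Since $d_a,d_{a'}>0$, the value (18) changes by $\varepsilon(\sigma_a-\sigma_{a'})(d_{b'}^+-d_b^+)<0$, contradicting minimality. Symmetrically,

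$$\tau_b<\tau_{b'}\ \text{ and }\ d_b\le d_{a'}<0\quad\Longrightarrow\quad d_a\le d_{a'}.\tag{20}$$

Define $z^*=\sum_{a,b}\pi_{ab}z_{ab}$, which belongs to $\mathcal F$.

*Step 4: Tightness at every level.* Fix $i$ and write $\gamma=\gamma_i$. Let $Z_i$ be the grid for $j_i$ consisting of

- the elements of $D\cap[-\gamma^-,\gamma^+]$;
- the values $d_b>\gamma^+$ for which some used pair $(a,b)$ has $a\in S_i$;
- the values $d_a<-\gamma^-$ for which some used pair $(a,b)$ has $b\in T_i$.

We show that, for every used pair $(a,b)$, the outcome $z_{ab}$ is tight for the inequality (8) given by $(j_i,S_i,T_i,Z_i)$. The first two terms of (9) vanish because $z_{ab}$ is basic. Consider $E^+$.

Suppose that $a\in S_i$. If $d_b\le\gamma^+$, then (16) gives $g_b^+\le\delta^+\le\gamma^+$. If $d_b>\gamma^+$, then $d_b\in Z_i$, and (16) gives $\delta=d_b=g_b$. In both cases $E^+=0$.

Suppose that $a\notin S_i$. The first bracket in (10) vanishes by (16). The second vanishes if $g_a\le\gamma^+$. If $g_a>\gamma^+$, then $g_a=d_{b'}$ for some used pair $(a',b')$ with $a'\in S_i$. Here $\sigma_a<\sigma_{a'}$ and $0<d_{b'}\le d_a$, so (19) gives $g_a\le d_b\le d_a$. Therefore $g_b=g_a$, and again $E^+=0$.

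The symmetric argument, using (17) and (20), gives $E^-=0$.

Thus $z^*$ satisfies each of the $h$ inequalities with equality. The point $\bar z$ satisfies them too, and has the same flows as $z^*$. For every $i$, the value of $t_{j_i}+q(S_i)+r(T_i)$ at $z^*$ is therefore at most its value at $\bar z$. By (14), $L(z^*)\le L(\bar z)$, which is the required contradiction. ∎

**Corollary 1.** *For two commodities, every linear objective that is nonpositive on $\mathcal C$ has the same maximum over $\tilde{\mathcal Q}$ as over the feasible solutions of (HP). This applies to the revenue, and more generally to any nonnegative combination of the payments plus an arbitrary linear function of the flows.*

**Proof.** This follows from $\tilde{\mathcal Q}=\mathcal Q^N+\mathcal C$. Along the generators of $\mathcal C$, flows are constant and payments do not increase. ∎

**Corollary 2** (Heilporn et al. [6, Proposition 12]). *The single commodity polyhedron $\mathcal P$ is described by $x\ge0$, $x(\mathcal A)\le1$, $0\le p_a\le M_ax_a$ for $a\in\mathcal A$, and*

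$$t_j+\sum_{a\in S}(M_ax_a-p_a)+M_j\sum_{a\in\mathcal A\setminus S}x_a\ge M_j\tag{21}$$

*for all $j\in\mathcal A$ and all $S\subseteq\mathcal A$ containing every arc $a$ with $M_a\le M_j$.*

**Proof.** Take $M^1=M$ and $M^2=0$, and consider the face of $\mathcal Q$ given by $y_0=1$ and $r=0$. Its outcomes are the single commodity outcomes with $t\ge0$. Every integer point defining $\mathcal P$ arises from such an outcome by raising tolls, so $\mathcal P$ lies in the face. Conversely, the face is generated by the points $z(a,0,\delta)$ and the directions that raise a toll, so it lies in $\mathcal P$.

On this face, the inequalities (8) with $j=\oplus$ reduce to $p\ge0$, and those with $j=\ominus$ reduce to $q\ge0$. For $j\in\mathcal A$, the smallest grid gives the strongest inequality and has $g_a=\min\{M_a,M_j\}$. Since $q_a\le M_ax_a$, the arcs with $M_a\le M_j$ may be placed in $S$. This yields (21). ∎

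## 5. BOUNDED TOLLS AND MORE COMMODITIES

### 5.1. Limits of the Description

In (8), all coefficients of $t$ and $p$ belong to $\{0,\pm1\}$. This property cannot be extended to bounded tolls or to three commodities.

**Proposition 6.** *For every finite set $\Gamma\subset\mathbb R$, there is an instance with two commodities and two toll arcs for which $\mathcal Q^N$ has no linear description whose $t$- and $p$-coefficients all lie in $\Gamma$. The same holds for the closed convex hull of the outcomes of three commodities with unrestricted tolls.*

**Proof.** Let $M_1^k=1$ and $M_2^k=\mu>1$ for $k=1,2$. By (5), every outcome has $u=w$. Consider the plane, parametrized by $(r_1,r_2)$, on which

$$x_1=x_2=y_1=y_2=\tfrac12,\quad q_1=0,\quad q_2=r_1+r_2,\quad t=(1-r_1,\ \mu-r_1-r_2).$$

Suppose that a convex combination of outcomes with $t\ge0$ lies in this plane. The choices $(2,2)$ and $(2,1)$ have total weights $\beta$ and $\frac12-\beta$ for some $\beta$. As $q_1=0$, both surpluses vanish whenever the first commodity chooses arc 1. Nonnegativity of the tolls then gives $r_1\le\frac12-\beta$ and $r_2\le\mu\beta$. Hence

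$$r_1\ge0,\qquad r_2\ge0,\qquad r_1+r_2/\mu\le\tfrac12.\tag{22}$$

Each vertex of this triangle is the midpoint of two feasible solutions of (HP):

| $(r_1,r_2)$ | First solution | Second solution |
|---|---|---|
| $(0,0)$ | choices $(1,1)$, $t=(1,\mu)$ | choices $(2,2)$, $t=(1,\mu)$ |
| $(\frac12,0)$ | choices $(1,2)$, $t=(1,\mu)$ | choices $(2,1)$, $t=(0,\mu-1)$ |
| $(0,\frac\mu2)$ | choices $(1,1)$, $t=(1,\mu)$ | choices $(2,2)$, $t=(1,0)$ |

The section of $\mathcal Q^N$ by the plane is therefore (22). Any description contains an inequality that restricts to a positive multiple of the last inequality of (22). If its $t$- and $p$-coefficients lie in $\Gamma$, the restricted coefficients of $r_1$ and $r_2$ are signed sums of at most four elements of $\Gamma$. Their ratio $\mu$ then belongs to a finite set depending only on $\Gamma$, and it suffices to choose $\mu$ outside that set.

For the second statement, add a commodity with $M^3=0$ and intersect also with $x_a^3=p_a^3=0$ for $a\in\mathcal A$. The outcomes form a finite union of polyhedra, one for each feasible triple of choices. Their closed convex hull is their convex hull plus the sum of the recession cones of these polyhedra.

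Since $p^3\le0$ on all outcomes and recession directions, a point of the section uses only those with $p^3=0$. In the outcomes used, the third commodity travels toll free, so $t\ge0$. Along the directions used, the third surplus is constant, so no toll decreases. The other surpluses then cannot increase, and being nonnegative they are constant too. These directions thus change only $t$. The derivation of (22) did not use the prescribed values of $t$, so the section is the same triangle, and the same argument applies. ∎

### 5.2. Any Number of Commodities under a Monge Condition

Consider commodities $1,\dots,K$. Put $M^0=0$ and $d_a^k=M_a^k-M_a^{k-1}$, and assume that

$$0=d_0^k<d_1^k<\dots<d_n^k\qquad\forall k=1,\dots,K.\tag{23}$$

For example, (23) holds for user classes with values of time $0<\nu_1<\dots<\nu_K$ who face the same travel times $\ell_0>\ell_1>\dots>\ell_n$, since then $M_a^k=\nu_k(\ell_0-\ell_a)$. Günlük [5] studies pricing under a Monge condition from an algorithmic viewpoint. The monotonicity of choices and the reduction to neighboring classes used below are classical in nonlinear pricing [10].

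We aggregate the payments of commodity $k$ into its surplus $u^k=\sum_a(M_a^kx_a^k-p_a^k)$. The revenue remains linear in $(u,x)$. Let $u^0=0$, and let $x^0$ be the unit vector of index $0$.

**Proposition 7.** *Under (23), the closed convex hull of the vectors $(t,u,x)$ of outcomes with $t\ge0$ is described as follows. Each $x^k$ is a probability vector on $\mathcal A_0$, and for all $j\in\mathcal A$ and $k=1,\dots,K$,*

$$\sum_{a\ge j}x_a^{k-1}\le\sum_{a\ge j}x_a^k,\qquad \sum_ad_a^kx_a^{k-1}\le u^k-u^{k-1}\le\sum_ad_a^kx_a^k,\tag{24}$$

$$t_j\ge\sum_{l=1}^K\max\Big\{\sum_a(d_j^l-d_a^l)^+x_a^l,\ \ \sum_a\max\{d_j^l,d_a^l\}\,x_a^{l-1}-u^l+u^{l-1}\Big\},\tag{25}$$

*where $a$ ranges over $\mathcal A_0$.*

Each constraint (25) stands for $2^K$ linear inequalities, which are separated by evaluating the maxima.

**Proof.** The condition $t\ge0$ says that a fictitious commodity $0$ with $M^0=0$ may choose $a_0=0$. Let $a_k$ be the choice of commodity $k$, and let $\delta_k=u^k-u^{k-1}$. Proposition 1, applied to consecutive commodities, and (23) give

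$$0=a_0\le a_1\le\dots\le a_K,\qquad d^k_{a_{k-1}}\le\delta_k\le d^k_{a_k}.\tag{26}$$

Now take any choices and increments satisfying (26), with $u^k=\delta_1+\dots+\delta_k$. The numbers $M_j^k-u^k$ are the partial sums of the terms $d_j^l-\delta_l$. Such a term is nonnegative if $a_l\le j$ and nonpositive if $a_{l-1}\ge j$. At most one index $l$ satisfies neither condition, and no positive term follows a negative one. Hence

$$\max_{0\le k\le K}(M_j^k-u^k)=\sum_{l=1}^K(d_j^l-\delta_l)^+\qquad\forall j\in\mathcal A_0.\tag{27}$$

For $j=a_k$ the maximum is attained at $k$. In particular it equals zero for $j=0$. Setting each $t_j$ equal to (27) therefore yields an outcome with nonnegative tolls and the given choices and surpluses.

In any outcome with $t\ge0$, constraints (24) follow from (26), and $t_j$ is at least (27). Moreover,

$$(d_j^l-\delta_l)^+\ge(d_j^l-d^l_{a_l})^+,\qquad(d_j^l-\delta_l)^+\ge\max\{d_j^l,d^l_{a_{l-1}}\}-\delta_l.\tag{28}$$

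This proves the validity of (25).

Conversely, let $(t,u,x)$ satisfy the system. Draw one uniform random number in $(0,1)$, and let $a_k$ be the corresponding quantile of $x^k$. By (24), $a_0\le\dots\le a_K$. For a constant $\xi_l$, let $\delta_l$ be the point of $[d^l_{a_{l-1}},d^l_{a_l}]$ nearest to $\xi_l$. By (24) and continuity, $\xi_l$ can be chosen so that $\delta_l$ has mean $u^l-u^{l-1}$. Formula (27) now defines a random outcome with finite support, mean flows $x$ and mean surpluses $u$.

If $\xi_l\ge d_j^l$, the first inequality of (28) is an equality in every realization. If $\xi_l<d_j^l$, the second one is. The mean toll on $j$ therefore equals the right-hand side of (25). Finally, raising a toll is a recession direction of the closed convex hull, since all commodities travel toll free when tolls are large. Hence $(t,u,x)$ belongs to that hull. ∎

## 6. CONCLUSION

The rounded cover inequalities extend the single commodity description of [6] to two commodities with unrestricted tolls. They give a linear program in the original variables whose vertices are feasible for (HP), and they can be separated for every pair of commodities in a larger instance. We have not tested their computational effect. Explicit descriptions remain open for the bounded polytope $\mathcal Q^N$ and for three commodities with general costs. By Proposition 6, their toll or payment coefficients must depend on the costs.
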